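# Convex transcription of joint chance constraints with arbitrarily small conservatism

Claude

*Autonomous unpublished manuscript*

**Abstract.** A joint chance constraint is passed to a trajectory optimiser through a transcription, that is, a finite system of deterministic constraints. The usual convex transcriptions lose a factor in risk that grows with the number $d$ of constraints, and the asymptotically exact sample-based ones are non-convex. This work shows that neither drawback is necessary. For every Gaussian covariance, target risk $\beta$ and fixed $\varepsilon>0$, a system of linear inequalities and one convex quadratic inequality is constructed, of size polynomial in $d$ and $\ln(1/\beta)$. With high probability, it rejects every mean of risk above $\beta$ and accepts every mean of risk at most $(1-\varepsilon)\beta$. The construction extends to arbitrary convex constraints and arbitrary log-concave uncertainties, with size polynomial in $d$ and $1/\beta$. It thus turns Prékopa's convexity theorem into a compact convex formulation. The scenarios are the leaves of a binary tree, and the optimiser may move them at a price whose mean is the logarithmic failure risk, up to a small relative error.

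**Keywords:** Joint chance constraints · Transcription methods · Failure risk estimation · Scenario trees · Log-concave distributions

## 1 Introduction

A trajectory designed under uncertainty must satisfy many constraints together, with a failure probability below a target $\beta$. Optimisers cannot handle this probability directly, so it is replaced by a deterministic sufficient condition [1–3]. Any safe design that the condition rejects is a potential loss of performance.

Caleb, Armellin and Lizy-Destrez [1] asked for general multi-dimensional transcriptions with low conservatism. They proposed two, and measured conservatism by comparing the estimated risk with the true one. Their tests show that the conservatism of both diverges with the dimension. The other standard convex transcriptions also deteriorate (Proposition 1).

No geometric obstacle forces this loss. By Prékopa's theorem [4], the exact set of safe means is convex whenever the constraints are convex and the uncertainty is log-concave. However, that theorem gives no finite description of the set. To the author's knowledge, no convex transcription of polynomial size was known to have bounded conservatism for all Gaussian covariances.

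This work constructs one whose conservatism is as close to 1 as desired. No assumption is made on the correlations. The same construction handles norm constraints without linearising them, and it covers every log-concave distribution. The construction is randomised and is performed once, before optimisation. Its guarantee then holds for all means simultaneously.

Section 2 reviews existing methods. Section 3 presents the transcription and the main theorems. Section 4 gives the risk formula behind them. Section 5 applies the results to trajectory optimisation, and Section 6 concludes. All proofs are in Appendix A.

## 2 Background

Let $y=\bar y+M\xi\in\mathbb R^d$, where the mean $\bar y$ is chosen by the optimiser. Except in Section 3.3, $\xi\sim\mathcal N(0,I_d)$ and $\Sigma=MM^{\mathrm T}$ may be singular. For a non-empty closed convex set $\mathcal K\subset\m{R}^d$, define

$$
C(\bar y)=\{x:\bar y+Mx\in\mathcal K\},\qquad \pi(C)=\mathbb P(\xi\notin C),\qquad \beta_{\mathrm R}(\bar y)=\pi(C(\bar y)).
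$$

The constraint $y\preceq0$ of [1] is the case where $\mathcal K$ is the negative orthant. In that case we assume $\sigma_i=\sqrt{\Sigma_{ii}}>0$. We write $r_i=-\bar y_i/\sigma_i$ for the margins, and $a_i$ for the $i$-th row of $M$ divided by $\sigma_i$. The standard Gaussian distribution function is $\Phi_G$.

A transcription is identified with the set $\mathcal T$ of means it accepts. It is *safe* if $\beta_{\mathrm R}\le\beta$ on $\mathcal T$. Its *conservatism* is

$$
\gamma(\mathcal T)=\sup_{\bar y\notin\mathcal T}\ \frac{\beta}{\beta_{\mathrm R}(\bar y)}.
$$

This is a worst-case version of the small-risk form of the metric in [1].

### 2.1 Convex transcriptions

Four families are in common use for $y\preceq0$.

- The first-order transcription [1] requires $r_i\ge\Psi_d^{-1}(\beta)$, the square root of the $(1-\beta)$-quantile of $\chi^2_d$.
- Risk allocation by Boole's inequality [2] requires $\sum_i\Phi_G(-r_i)\le\beta$.
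- The scenario approach [5] imposes the constraint on independent samples of $\xi$.
- The conditional value-at-risk (CVaR) transcription [6,7] fixes weights $\alpha_i>0$ and requires $\mathbb E(t+\max_i\alpha_iy_i)_+\le\beta t$ for some $t>0$. Optimising the weights as well destroys convexity.

**Proposition 1.** *Fix $\beta\le1/4$. The conservatism of these transcriptions obeys the bounds in Table 1.*

**Table 1.** Conservatism of existing convex transcriptions.

| Transcription | Covariance | Conservatism |
|---|---|---|
| First-order | any | at least $\beta e^{(d-1)/2}$ |
| Boole | all-ones matrix | at least $d$ |
| Scenario approach, when safe | identity | at least $d/2$ |
| CVaR, any fixed weights | identity | tends to $\infty$ with $d$ |

### 2.2 Asymptotically exact methods

Sample average approximation counts the violated scenarios. It converges to the true constraint, but leads to mixed-integer or smooth non-convex programs [8,9]. See [10] for a review.

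Prékopa's theorem also allows optimisation in randomised polynomial time, by methods that query the probability repeatedly [11]. These are algorithms rather than transcriptions. An efficient algorithm need not come with a compact formulation, as the matching polytope shows for linear programs [12].

## 3 Generic $d$-dimensional tree transcription

Throughout, $\beta,\varepsilon,\delta\in(0,1/2]$, and the constants in $O(\cdot)$ are absolute. Put

$$
\theta=\varepsilon/12,\qquad \lambda=-\ln\big(1-(1-\varepsilon/2)\beta\big).
$$

### 3.1 Construction

Given a depth $m\ge1$ and a resolution $\eta>0$, set

$$
h_j=\eta\theta(1+\theta)^{m-1-j}\quad(0\le j<m),\qquad h_m=\eta,\qquad t_j=\sum_{i<j}h_i,\qquad T=t_m .
$$

Since $(1+\theta)^m=1+T/\eta$ and $2^\theta\le1+\theta$,

$$
2^m\le(1+T/\eta)^{1/\theta}.\tag{1}
$$

Consider the complete binary tree of depth $m$. Write $|v|$ for the depth of a node $v$, and $v\le\ell$ if $v$ lies on the path from the root to the leaf $\ell$, ends included.

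In the Gaussian case the parameters are chosen so that $T=1$. Each edge from depth $j$ to depth $j+1$ carries an independent $\mathcal N(0,h_jI_d)$ vector. The *scenario* $\xi_\ell$ is the sum of these vectors along the path to $\ell$, so it is standard Gaussian.

Each node carries an auxiliary variable $w_v\in\mathbb R^d$ that moves all the scenarios below it. The *price* of a closed convex set $C$ is

$$
V(C)=\min\Big\{\sum_v\frac{\|w_v\|^2}{2^{|v|+1}h_{|v|}}\ :\ \xi_\ell+u_\ell\in C\ \text{ for all }\ell\Big\},\qquad u_\ell=\sum_{v\le\ell}w_v.\tag{2}
$$

Draw $N$ independent trees, indexed by $s$, with weights $\omega_s=1$ unless stated otherwise. The *tree transcription* accepts $\bar y$ if there are vectors $w^s_v$ such that

$$
\bar y+M\Big(\xi^s_\ell+\sum_{v\le\ell}w^s_v\Big)\in\mathcal K\quad\text{for all }s,\ell,
\qquad
\frac1N\sum_{s=1}^N\omega_s\sum_v\frac{\|w^s_v\|^2}{2^{|v|+1}h_{|v|}}\le\lambda.\tag{3}
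$$

This system is jointly convex in $(\bar y,w)$. It has $N2^m$ scenarios, one copy of the original constraint per scenario, and fewer than $2d$ auxiliary variables per scenario. The desired property of its accepted set is

$$
\beta_{\mathrm R}(\bar y)\le(1-\varepsilon)\beta\ \implies\ \bar y\in\mathcal T\ \implies\ \beta_{\mathrm R}(\bar y)\le\beta.\tag{4}
$$

### 3.2 Gaussian uncertainties

For $y\preceq0$, let $z_\beta=\Phi_G^{-1}(1-\beta)$, and add to (3) the necessary conditions $r_i\ge z_\beta$. To avoid a factor $1/\beta$ in the size, the trees are drawn with the mixture sampler studied in [13], which goes back to Karp and Luby:

1. Choose a pair $(i,\ell)$ uniformly at random.
2. Draw the tree conditionally on $a_i\cdot\xi_\ell>z_\beta$.
3. Give it the weight $\omega=d2^m\beta/S$, where $S$ counts the pairs satisfying this inequality.

**Theorem 1 (Linear constraints).** *For every covariance with positive diagonal, there are explicit $m,\eta,N$ with*

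$$
N2^m\le d\Big(d+\ln\frac1\delta\Big)\Big(\frac{\ln(2d/\beta)}{\varepsilon}\Big)^{O(1/\varepsilon)}
$$

*such that, with probability at least $1-\delta$, property (4) holds for all $\bar y\in\mathbb R^d$. In particular, $\mathcal T$ is safe and $\gamma(\mathcal T)\le1/(1-\varepsilon)$.*

For fixed $\varepsilon$, inverse-polynomial $\beta$ and $\delta=e^{-d}$, this is $d^{2+o(1)}$ scenarios. The size remains polynomial for $\varepsilon=\ln\ln d/\ln d$, so the conservatism can even tend to 1 as $d$ grows.

**Remark 1.** The proof shows that means of risk at most $(1-\varepsilon)\beta$ use at most $(1-\theta)\lambda$ of the budget. The quadratic inequality can therefore be replaced by the polyhedral approximation of Ben-Tal and Nemirovski [14], at the cost of a factor $O(\ln(1/\varepsilon))$ in size. Theorem 1 then holds for a linear program.

Now let $\mathcal K=\prod_b\mathcal K_b$ be a product of arbitrary closed convex sets, each of dimension at most $k$. Assume that the diagonal blocks $\Sigma_{bb}$ are invertible. Thrust bounds correspond to $k=3$, and a general convex constraint to $k=d$.

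**Theorem 2 (Convex constraints).** *Fix $\bar y^0$ and $R\ge1$, and use unweighted trees. There are explicit $m,\eta,N$ with*

$$
N2^m\le\frac1\beta\Big(d\ln(2R)+\ln\frac1\delta\Big)\Big(\frac{k+\ln(d/\beta)}{\varepsilon}\Big)^{O(1/\varepsilon)}
$$

*such that, with probability at least $1-\delta$, property (4) holds for all $\bar y$ satisfying $\|\Sigma_{bb}^{-1/2}(\bar y_b-\bar y^0_b)\|_\infty\le R$ for every $b$.*

### 3.3 Log-concave uncertainties

Let $\xi$ have a density $e^{-W}$, where $W$ is closed and convex and may take the value $+\infty$. After an affine change of variables, $\xi$ has mean zero and identity covariance. For a closed proper convex function $f$, denote its Moreau envelope by

$$
f^\eta(x)=\min_z\Big\{f(z)+\frac{\|x-z\|^2}{2\eta}\Big\}.
$$

Let $X$ be Brownian motion on $[0,T]$ started at $0$, with its law reweighted in proportion to $e^{-W^\eta(X_T)}$. This is a Markov process. Run it along the tree, so that depth $j$ corresponds to time $t_j$ and the two children of a node evolve conditionally independently. A transition requires one sample from a log-concave density, followed by a Brownian bridge step. At each leaf, set

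$$
g_\ell=\nabla W^\eta(X_\ell),\qquad \xi_\ell=X_\ell-\eta g_\ell,\qquad D_\ell(u)=W(\xi_\ell+u)-W(\xi_\ell)-g_\ell\cdot u .
$$

Since $g_\ell\in\partial W(\xi_\ell)$, the function $D_\ell$ is convex and non-negative. Add $2^{-m}\sum_\ell D_\ell(u_\ell)$ to the cost of each tree in (2) and (3). The system remains convex.

The Gaussian construction is the special case $W=0$, $T=1$. Here $T$ is instead taken large, so that the law of the scenarios is governed by $W$.

**Theorem 3 (Log-concave uncertainties).** *Let $M$ be invertible, let $\mathcal K$ be any non-empty closed convex set, and fix $\bar y^0$ and $R\ge1$. There are $m,\eta,N$, independent of $W$, $M$ and $\mathcal K$, with*

$$
N2^m\le\Big(\frac{d}{\varepsilon\beta}\Big)^{O(1/\varepsilon)}\ln\frac{2R}{\delta}
$$

*such that, with probability at least $1-\delta$, property (4) holds for all $\bar y$ with $\|M^{-1}(\bar y-\bar y^0)\|_\infty\le R$.*

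## 4 Risk estimation and limits of convexity

### 4.1 Risk estimation

The three theorems rest on one dimension-free estimate. Let $\iota_C$ equal $0$ on $C$ and $+\infty$ elsewhere, and define

$$
Z(C)=\int e^{-(W+\iota_C)^\eta(x)-\|x\|^2/2T}\,dx,\qquad H(C)=-\ln\frac{Z(C)}{Z(\mathbb R^d)} .
$$

In the Gaussian case,

$$
H(C)=-\ln\mathbb E\,e^{-\operatorname{dist}(\xi,C)^2/2\eta},
$$

which tends to $-\ln(1-\pi(C))$ as $\eta\to0$.

**Theorem 4 (Tree formula for the risk).** *Let $W$ be closed, convex and bounded below, and let $C$ be a closed convex set that meets $\{W<\infty\}$. For all $\theta\in(0,1)$, $\eta>0$ and $m\ge1$,*

$$
(1-\theta)H(C)\le\mathbb EV(C)\le(1+\theta)H(C).
$$

The starting point is the known representation of a Gaussian log-integral as a stochastic control problem, due to Boué and Dupuis [15]. Borell [16] used it to prove Prékopa-type inequalities, and [17] treats the optimal drift, due to Föllmer. The lower bound uses the usual duality for non-anticipative decisions [18].

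The new point is that a binary tree with geometrically spaced times preserves the value up to a *relative* error, whatever the dimension and however small the risk. Generic bounds for sampled multistage programs need a number of branches per node that grows with the dimension [19].

### 4.2 Decision-dependent covariance

In Theorems 1–3 the matrix $M$ is fixed. This cannot be avoided by any convex method.

**Proposition 2.** *For the Gaussian constraint $y\preceq0$ with $d\ge2$, every safe convex set of pairs $(\bar y,M)$ has conservatism at least $d/2$.*

## 5 Application to trajectory optimisation

Consider linear or linearised dynamics over $n$ steps, with Gaussian disturbances and fixed feedback gains. The stacked vector $y$ of controls and masses is Gaussian. Its mean is affine in the nominal controls and its covariance is fixed. Assume that each control and each mass has a non-singular covariance.

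The mission-level constraint requires that, with probability at least $1-\beta$, the thrust bound and the dry-mass bound hold at *all* steps. It has the form of Theorem 2 with $d=4n$ and $k=3$. For fixed $\varepsilon$, $\beta$, $R$ and $\delta$, system (3) is a second-order cone system with $n\,(\ln n)^{O(1)}$ scenarios. The thrust norm is not linearised, and all correlations in time are accounted for.

Let $J(\beta)$ be the optimal cost under the exact chance constraint, and $J_{\mathcal T}$ the optimal cost under the transcription, both over the region of Theorem 2. Property (4) gives

$$
J(\beta)\le J_{\mathcal T}\le J\big((1-\varepsilon)\beta\big).
$$

This holds simultaneously for all cost functions and all additional deterministic constraints. When these are convex, $J_{\mathcal T}$ is the value of a single convex program.

## 6 Conclusion

Joint chance constraints with additive log-concave uncertainty admit convex transcriptions of polynomial size and conservatism arbitrarily close to 1. For linear Gaussian constraints, the size depends only polylogarithmically on the target risk. The growth of conservatism with dimension is therefore a property of the existing methods and not of the problem.

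The result is structural, and no numerical performance is claimed. The size bounds are exponential in $1/\varepsilon$, and the construction uses randomness. Whether either feature can be removed remains open.

## Appendix A

**Proof of Proposition 1.**

*First-order.* The median of $\chi^2_d$ exceeds $d-1$. Take $r_1=\sqrt{d-1}$ and let the other margins tend to infinity. This mean is rejected, and its limiting risk is at most $e^{-(d-1)/2}$.

*Boole.* Take $d$ identical constraints, each of risk slightly above $\beta/d$.

*Scenario approach.* The accepted set has the form $\{r\succeq r^0\}$. Safety gives $\prod_i\Phi_G(r_i^0)\ge1-\beta$, so $\Phi_G(-r^0_i)\le2\beta/d$ for some $i$. Take $r_i$ just below $r^0_i$ and let the other margins tend to infinity.

*CVaR.* We may assume $1=\alpha_1\ge\alpha_i$. Fix a small $p>0$. Give $y_1$ the risk $p$ and every other coordinate the risk $p/d$, so that $\beta_{\mathrm R}\le2p$. Acceptance would imply

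$$
t\ge t_0:=\mathbb E(y_1)_+/\beta\qquad\text{and}\qquad\mathbb P(\max_i\alpha_iy_i>-t/2)\le2\beta\le1/2 .
$$

The last event occurs as soon as some $y_i>-t_0/2$. This has probability tending to 1 as $d\to\infty$, because $\Phi_G(-r+t_0/2)/\Phi_G(-r)\to\infty$ as $r\to\infty$. Hence $\gamma\ge\beta/2p$ for all large $d$. ∎

**Proof of Theorem 4.**

*Step 1: the continuous problem.* Let $B$ be a Brownian motion. Let $G$ be convex and bounded below, with $1/\eta$-Lipschitz gradient, and put

$$
\phi_t(x)=-\ln\mathbb E\,e^{-G(x+B_{T-t})} .
$$

The function $\phi_t$ is convex by Prékopa's theorem. The function $\|x\|^2/2\eta-\phi_t(x)$ is convex by Hölder's inequality. Thus $\nabla\phi_t$ is $1/\eta$-Lipschitz, and

$$
dX_t=dB_t-\nabla\phi_t(X_t)\,dt,\qquad X_0=0,
$$

has a unique, square-integrable strong solution. This solution is Brownian motion reweighted by $e^{-G(X_T)}$ (a Doob transform).

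Differentiating the definition of $\phi_t$ gives $\nabla\phi_t(X_t)=\mathbb E[\nabla G(X_T)\mid\mathcal F_t]$, so this process is a martingale. Itô's formula, with $\partial_t\phi+\frac12\Delta\phi=\frac12\|\nabla\phi\|^2$, gives

$$
\phi_0(0)=\mathbb E\Big[\frac12\int_0^T\|\nabla\phi_t(X_t)\|^2dt+G(X_T)\Big].\tag{5}
$$

Apply this with the same $B$ to $G=W^\eta$ and to $G=(W+\iota_C)^\eta$. Call the solutions $X$ and $X'$, and the martingales $Y^0$ and $Y'$. Put

$$
Y=Y'-Y^0,\qquad U=X'_T-X_T=-\int_0^TY_t\,dt,\qquad g=Y^0_T,\qquad x^*=X_T-\eta g .
$$

The martingale property gives $\mathbb E\int_0^TY^0_t\cdot Y_t\,dt=-\mathbb E[g\cdot U]$. Subtracting the two instances of (5) therefore yields

$$
H(C)=\mathbb E\Big[\frac12\int_0^T\|Y_t\|^2dt+(W+\iota_C)^\eta(X_T+U)-W^\eta(X_T)-g\cdot U\Big].
$$

Define the random convex function

$$
F(u)=(W+\iota_C)(x^*+u)-W(x^*)-g\cdot u .
$$

It is non-negative because $g\in\partial W(x^*)$. Completing the square, and using $W^\eta(X_T)=W(x^*)+\eta\|g\|^2/2$, gives

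$$
F^\eta(u)=(W+\iota_C)^\eta(X_T+u)-W^\eta(X_T)-g\cdot u.\tag{6}
$$

Hence $\nabla F^\eta(U)=Y_T$. With $U^*=U-\eta Y_T$, it follows that $Y_T\in\partial F(U^*)$ and $F^\eta(U)=F(U^*)+\eta\|Y_T\|^2/2$.

Put $e(t)=\mathbb E\|Y_t\|^2$, which is non-decreasing, and $A=\frac12\int_0^Te(t)\,dt+\frac\eta2e(T)$. We have obtained

$$
H(C)=A+\mathbb EF(U^*),\qquad -\mathbb E[Y_T\cdot U^*]=2A,\tag{7}
$$

where the second identity again uses the martingale property.

Now realise the tree by attaching an independent Brownian segment to each edge. Along each path, the processes above are adapted functions of the concatenated motion. They define $F_\ell$, $U^*_\ell$ and the terminal value $Y_\ell$ of $Y$, and

$$
V(C)=\min_w\Big\{\sum_v\frac{\|w_v\|^2}{2^{|v|+1}h_{|v|}}+2^{-m}\sum_\ell F_\ell(u_\ell)\Big\}.
$$

*Step 2: upper bound.* We apply the optimal drift one step late. Take $w_v=0$ at the root, and

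$$
w_v=-\int_{t_{j-1}}^{t_j}Y_t\,dt\quad(1\le|v|=j<m),\qquad w_\ell=-\int_{t_{m-1}}^TY_t\,dt-\eta Y_\ell .
$$

Each integral depends only on the path up to its node, and $u_\ell=U_\ell^*$. We have $h_{j-1}=(1+\theta)h_j$ for $1\le j<m$, and $h_{m-1}+\eta=(1+\theta)h_m$. By the Cauchy–Schwarz inequality, the expected quadratic cost is at most $(1+\theta)A$. Then (7) and $F\ge0$ give $\mathbb EV(C)\le(1+\theta)H(C)$.

*Step 3: lower bound.* Let $\alpha=1-\theta$. Since $F_\ell\ge0$ and $Y_\ell\in\partial F_\ell(U^*_\ell)$,

$$
F_\ell(u)\ge\alpha\big[F_\ell(U^*_\ell)+Y_\ell\cdot(u-U^*_\ell)\big].
$$

Let $\bar Y_v$ be the average of $Y_\ell$ over the leaves below $v$. Then $2^{-m}\sum_\ell Y_\ell\cdot u_\ell=\sum_v2^{-|v|}\bar Y_v\cdot w_v$. Minimising over each $w_v$ and using (7),

$$
\mathbb EV(C)\ge\alpha\big(\mathbb EF(U^*)+2A\big)-\frac{\alpha^2}2\sum_v2^{-|v|}h_{|v|}\,\mathbb E\|\bar Y_v\|^2.\tag{8}
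$$

If the last common ancestor of $\ell$ and $\ell'$ has depth $j$, conditional independence gives $\mathbb E[Y_\ell\cdot Y_{\ell'}]=e(t_j)$. For two independent uniform leaves below a node of depth $i$, that depth equals $j$ with probability $2^{i-j-1}$ when $i\le j<m$. It equals $m$ with probability $2^{i-m}$. The sum in (8) is therefore $\sum_jc_je(t_j)$, where

$$
c_j=\sum_{i\le j}2^{i-j-1}h_i\le\frac{h_j}{2}\sum_{l\ge0}\Big(\frac{1+\theta}2\Big)^l=\frac{h_j}{1-\theta}\quad(j<m),
$$

$$
c_m=\eta+\sum_{i<m}2^{i-m}h_i\le\eta+\frac{\eta\theta}{1-\theta}=\frac{\eta}{1-\theta}.
$$

Since $e$ is non-decreasing, this sum is at most $2A/\alpha$. Hence $\mathbb EV(C)\ge\alpha(\mathbb EF(U^*)+A)=(1-\theta)H(C)$. ∎

**Preliminaries for Theorems 1–3.** Write $\bar V(C)=N^{-1}\sum_s\omega_sV_s(C)$. System (3) is feasible exactly when $\bar V(C(\bar y))\le\lambda$. The function $\bar V$ does not increase when $C$ is enlarged, and $\bar y\mapsto\bar V(C(\bar y))$ is convex.

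Call $C$ *high-risk* if $\pi(C)\ge(1-2\theta)\beta$, and *low-risk* if $\pi(C)\le(1-10\theta)\beta$. The sample *classifies* a high-risk set if $\bar V(C)>\lambda$. It classifies a low-risk set if $\bar V(C)\le(1-\theta)\lambda$.

Put $\pi_\eta(C)=1-e^{-H(C)}$. The ratio $-\ln(1-p)/p$ increases with $p$, and $\lambda=-\ln(1-(1-6\theta)\beta)$. Theorem 4 therefore gives

$$
\begin{aligned}
\pi_\eta(C)\ge(1-3\theta)\beta&\implies\mathbb EV(C)\ge\frac{(1-\theta)(1-3\theta)}{1-6\theta}\lambda\ge(1+\theta)\lambda,\\
\pi_\eta(C)\le(1-9\theta)\beta&\implies\mathbb EV(C)\le\frac{(1+\theta)(1-9\theta)}{1-6\theta}\lambda\le(1-2\theta)\lambda .
\end{aligned}\tag{9}
$$

Note also that $\theta\lambda\ge\theta\beta/2$.

We use Bernstein's inequality in the following form [20, Section 2.8]. Suppose that independent, identically distributed variables have $i$-th absolute moments at most $\frac{i!}{2}\nu c^{i-2}$ for all $i\ge2$. Then their average over $N$ samples deviates from its mean by at least $t$, in a given direction, with probability at most $\exp(-Nt^2/(2\nu+2ct))$.

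For Theorems 1 and 2, with $k=1$ in the former, set

$$
\Gamma=\sqrt k+\sqrt{2\ln(2d/\beta)},\qquad\tau=\frac{\theta}{3\Gamma}.
$$

Take the least $m$ such that $\eta:=((1+\theta)^m-1)^{-1}\le\tau^2$. Then $T=1$ and $\eta\ge\tau^2/3$. By (1), $2^m=(\Gamma/\varepsilon)^{O(1/\varepsilon)}$.

A *block set* is an intersection $C=\bigcap_bC_b$ of at most $d$ non-empty closed convex cylinders. Here membership in $C_b$ depends only on an orthogonal projection $P_b$ of rank at most $k$. The enlargement

$$
C^{[t]}=\bigcap_b\{x:\operatorname{dist}(x,C_b)\le t\}
$$

is again a block set. The next lemma is a relative form of Nazarov's argument for Gaussian perimeters [21].

**Lemma 1.** *If $C$ is a block set, $p\in[\beta/2,\beta]$ and $\pi(C)\ge p$, then $\pi(C^{[t]})\ge p\,e^{-t\Gamma-t^2/2}$ for all $t\ge0$. In particular, $\pi(C^{[2\tau]})\ge(1-\theta)p$.*

*Proof.* Choose a Borel set $E$ outside $C$ of probability $p$. For $x\in E$, let $b(x)$ be the first index maximising $\operatorname{dist}(x,C_b)$. Let $n(x)$ be the gradient of that distance function, and put $\Lambda(x)=x+tn(x)$.

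This move raises the distance to $C_{b(x)}$ by exactly $t$, and the other distances by at most $t$. It preserves both $b(x)$ and $n(x)$. So $\Lambda$ is injective, and its image avoids $C^{[t]}$.

On each set where $b$ is constant, $n$ is the gradient of a convex function. There $\Lambda$ does not decrease distances, and hence does not decrease volumes. Comparing Gaussian densities and applying Jensen's inequality,

$$
\pi(C^{[t]})\ge\mathbb E\big[\mathbf 1_E\,e^{-t\,n(\xi)\cdot\xi-t^2/2}\big]\ge p\exp\Big(-t\,\mathbb E\big[\max_b\|P_b\xi\|\ \big|\ E\big]-\frac{t^2}2\Big).
$$

Gaussian concentration gives $\mathbb Ee^{s\|P_b\xi\|}\le e^{s\sqrt k+s^2/2}$ for $s>0$. The conditional expectation is therefore at most $\sqrt k+s/2+\ln(d/p)/s$. Minimising over $s$ bounds it by $\Gamma$. ∎

**Lemma 2.** *Fix a high-risk or low-risk block set $C$. The sample fails to classify it with probability at most*

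$$
\exp\Big(-\frac{N\theta^2\eta^2\beta}{24\,\Omega}\Big).
$$

*Here $\Omega=1$ for unweighted trees. For weighted trees, $\Omega=d2^m\beta$, and $C$ is assumed to contain $C_0=\{x:a_i\cdot x\le z_\beta\text{ for all }i\}$.*

*Proof.* If $C$ is high-risk, replace it by an enlargement $C^{[t]}$ of risk exactly $(1-2\theta)\beta$. Such a $t$ exists by continuity, and the replacement can only decrease $\bar V$.

Let $\rho$ be independent of $\xi$, with $\mathbb P(\rho>t)=e^{-t^2/2\eta}$. Then $\pi_\eta(C)=\mathbb P(\operatorname{dist}(\xi,C)>\rho)\le\pi(C)$. In the high-risk case, Lemma 1 also gives

$$
\pi_\eta(C)\ge\mathbb E\,\pi(C^{[\rho]})\ge\big(1-\Gamma\sqrt{2\eta}-\eta\big)\pi(C)\ge(1-3\theta)\beta .
$$

Thus the appropriate line of (9) applies in both cases.

Moving only the leaves shows that $V(C)\le2^{-m}\sum_\ell\operatorname{dist}(\xi_\ell,C)^2/2\eta$. Since $\pi(C)\le\beta\le1/2$, the Gaussian isoperimetric inequality [20] gives

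$$
\mathbb P(\operatorname{dist}(\xi,C)>t)\le\Phi_G(-z_\beta-t)\le\beta e^{-t^2/2}.
$$

Hence $\mathbb EV(C)^i\le\beta\,i!\,\eta^{-i}$ for an unweighted tree.

The weighted sampler has density $S/\Omega$ with respect to the unweighted law. If $S=0$, all scenarios lie in $C_0$, so $V(C)=0$. Therefore $\omega V(C)$ is unbiased, and $\omega\le\Omega$. For either sampler, its $i$-th moment is at most $\Omega^{i-1}\beta\,i!\,\eta^{-i}$. Apply Bernstein's inequality with $\nu=2\Omega\beta/\eta^2$, $c=\Omega/\eta$ and $t=\theta\beta/2$. ∎

**Proof of Theorem 1.** Write $C_r=\{x:a_i\cdot x\le r_i\text{ for all }i\}$, so that $C_r^{[t]}=C_{r+t\mathbf 1}$. Let

$$
L=\Big\lceil\tau^{-1}\sqrt{2\ln\frac d{\theta\beta}}\Big\rceil,\qquad\mathcal G=\{z_\beta+j\tau:0\le j\le L\}\cup\{\infty\},
$$

$$
N=\Big\lceil\frac{24\,d\,2^m}{\theta^2\eta^2}\Big(d\ln(L+2)+\ln\frac1\delta\Big)\Big\rceil .
$$

This gives the stated size. By Lemma 2 and a union bound, with probability at least $1-\delta$ every high-risk or low-risk $C_r$ with $r\in\mathcal G^d$ is classified. Assume this event.

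If some $r_i<z_\beta$, the mean is unsafe and is rejected. Otherwise, round each $r_i$ up and down in $\mathcal G$ to obtain $r^+$ and $r^-$. The constraints with margin at least $z_\beta+L\tau$ have total risk at most $\theta\beta$.

Suppose that $\beta_{\mathrm R}>\beta$. By Lemma 1,

$$
\pi(C_{r^+})\ge\pi(C_r^{[\tau]})-\theta\beta\ge(1-2\theta)\beta .
$$

So $\bar V(C_r)\ge\bar V(C_{r^+})>\lambda$, and the mean is rejected.

Suppose that $\beta_{\mathrm R}\le(1-12\theta)\beta$. Then $\pi(C_{r^-}^{[\tau]})\le(1-11\theta)\beta$. Since $(1-\theta)(1-10\theta)>1-11\theta$, Lemma 1 with $p=(1-10\theta)\beta$ forces $C_{r^-}$ to be low-risk. So $\bar V(C_r)\le\bar V(C_{r^-})\le(1-\theta)\lambda$, and the mean is accepted. ∎

**Proof of Theorem 2.** Each $C(\bar y)$ is a block set. Changing $\bar y_b$ by $\Delta$ translates its $b$-th cylinder by a vector of length $\|\Sigma_{bb}^{-1/2}\Delta\|$.

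Cover the region by a cubic grid of mesh $\tau/\sqrt k$ in the coordinates $\Sigma_{bb}^{-1/2}(\bar y_b-\bar y_b^0)$. It has at most $Q=(2R\sqrt k/\tau+3)^d$ vertices. Take

$$
N=\Big\lceil\frac{24}{\theta^2\eta^2\beta}\ln\frac{2Q}\delta\Big\rceil .
$$

With probability at least $1-\delta$, for every vertex $\bar y'$ the sets $C(\bar y')$ and $C(\bar y')^{[\tau]}$ are classified whenever they are high-risk or low-risk. If $\bar y'$ is a vertex of the cell containing $\bar y$, then

$$
C(\bar y)\subset C(\bar y')^{[\tau]}\subset C(\bar y)^{[2\tau]}.\tag{10}
$$

If $\beta_{\mathrm R}(\bar y)>\beta$, Lemma 1 shows that the middle set is high-risk. Hence $\bar V(C(\bar y))>\lambda$.

If $\beta_{\mathrm R}(\bar y)\le(1-12\theta)\beta$, the middle set has risk at most $(1-12\theta)\beta$. As above, Lemma 1 forces $C(\bar y')$ to be low-risk. All vertices of the cell are then accepted, and so is $\bar y$ by convexity. ∎

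**Proof of Theorem 3.** Write $q=e^{-W}$, let $\mathcal B$ be the closed unit ball, and put $C^{[t]}=C+t\mathcal B$. The letters $c_0,c_1,c_2$ now denote absolute constants. We use the fact that an isotropic log-concave density satisfies $W\le\min W+c_0d$ on $\frac19\mathcal B$ [22, Theorem 5.14].

*Step 1: regularity.* Let $\|z-x\|\le t$ and $s=9t$. The point $x/(1+s)$ is the convex combination of $z$ and $(x-z)/s\in\frac19\mathcal B$ with weights $1/(1+s)$ and $s/(1+s)$. Hence $q(z)\le e^{c_0ds}q(x/(1+s))$, and

$$
\int\sup_{\|z-x\|\le t}q(z)\,dx\le e^{c_1dt}.\tag{11}
$$

By Steiner's formula, $\operatorname{vol}(K+t\mathcal B)-\operatorname{vol}(K)$ is monotone under inclusion of bounded convex sets $K$. Apply this to $\{q>u\}\cap C\subset\{q>u\}$ and integrate over $u>0$. For every closed convex $C$,

$$
\int\sup_{\|z-x\|\le t}(q\mathbf 1_C)(z)\,dx\le\mathbb P(\xi\in C)+e^{c_1dt}-1.\tag{12}
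$$

Letting $t\to0$ in (11) shows that the surface areas of the sets $\{q>u\}$ integrate to at most $c_1d$. Surface area is monotone on convex sets, so the integral of $q$ over the boundary of any convex set is at most $c_1d$. The coarea formula then gives

$$
\pi(C^{[t]})\ge\pi(C)-c_1dt.\tag{13}
$$

*Step 2: bias.* Put $\zeta=\theta\beta/3$ and $\eta=(c_2\zeta/d)^2$. With $\rho$ as in Lemma 2, choose $c_2\le1$ small enough that $\mathbb Ee^{c_1d\rho}\le1+\zeta$. Take the least $m$ with $T\ge d/\zeta$, so that $T\le3d/\zeta$.

For $f=W+\iota_C$,

$$
e^{-f(x)}\le e^{-f^\eta(x)}\le\mathbb E\sup_{\|z-x\|\le\rho}e^{-f(z)} .
$$

Together with (12) and $\mathbb E\|\xi\|^2=d$, this gives $|Z(C)-\mathbb P(\xi\in C)|\le\zeta$. The same holds for $C=\mathbb R^d$. Therefore $|\pi_\eta(C)-\pi(C)|\le3\zeta=\theta\beta$, and (9) applies to high-risk and low-risk sets.

*Step 3: concentration.* Enlarge a high-risk set to have risk exactly $(1-2\theta)\beta$. We may thus assume $\mathbb P(\xi\in C)\ge1/2$.

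If $x_0$ minimises $W$, convexity gives

$$
\mathbb E\,e^{(W(\xi)-\min W)/2}\le\int q\Big(\frac{x+x_0}2\Big)dx=2^d .
$$

By Markov's inequality, $\mathbb P(W(\xi)>\min W+5d)<1/5$ and $\mathbb P(\|\xi\|>3\sqrt d)\le1/9$. So $C$ contains a point $z$ with $W(z)\le\min W+5d$ and $\|z\|\le3\sqrt d$. Moving only the leaves and using (6) at $u=0$,

$$
V(C)\le2^{-m}\sum_\ell\Big(5d+\frac{\|X_\ell-z\|^2}{2\eta}\Big)\le2^{-m}\sum_\ell\frac{14d+\|X_\ell\|^2}{\eta}.
$$

Moreover, by Step 2,

$$
\mathbb E\,e^{\|X_\ell\|^2/2T}=\frac{\int e^{-W^\eta}}{Z(\mathbb R^d)}\le\frac{1+\zeta}{1-\zeta}\le2 .
$$

With $\kappa=2T/\eta$, Jensen's inequality gives $\mathbb Ee^{V(C)/\kappa}\le4$, so $\mathbb EV(C)^i\le4\,i!\,\kappa^i$. By Bernstein's inequality, the sample fails to classify $C$ with probability at most $\exp(-N\theta^2\beta^2/72\kappa^2)$.

*Step 4: uniformity.* Now put $\tau=\theta\beta/(2c_1d)$. Use a grid of mesh $\tau/\sqrt d$ in the coordinates $M^{-1}(\bar y-\bar y^0)$, with at most $Q=(2R\sqrt d/\tau+3)^d$ vertices. Take

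$$
N=\Big\lceil\frac{72\kappa^2}{\theta^2\beta^2}\ln\frac{2Q}\delta\Big\rceil .
$$

The inclusions (10) hold. By (13), if $\beta_{\mathrm R}(\bar y)>\beta$, the middle set is high-risk. If $\beta_{\mathrm R}(\bar y)\le(1-12\theta)\beta$, every vertex of the cell is low-risk. We conclude as in Theorem 2. Finally, $T/\eta=(d/\varepsilon\beta)^{O(1)}$, so (1) gives the stated size. ∎

**Proof of Proposition 2.** Choose $r$ with $\Phi_G(-r)=2\beta/d$, and let $e_1,\dots,e_d$ be the canonical basis. Each pair $(-re_i,\,e_ie_i^{\mathrm T})$ has risk $2\beta/d$. Their average gives $y=(\xi-r\mathbf 1)/d$, whose risk is

$$
1-(1-2\beta/d)^d\ge1-e^{-2\beta}>\beta .
$$

A safe convex set must therefore omit one of these pairs. ∎
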